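\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title[A de Finetti theorem for graphs with sufficient degrees]{A de Finetti theorem for random graphs with the degrees as sufficient statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two star model with positive interaction is an exact mixture of $\beta$-models. This paper shows that, on $o(\sqrt n)$ randomly chosen vertices, the same is approximately true of every distribution on graphs with $n$ vertices for which the degrees are sufficient. For every graphical degree sequence the number of realizations is determined up to a factor $e^{O(n)}$. The subgraph of a uniform realization on $k\le n/2$ random vertices is shown to have expected relative entropy $O(k^2/n)$ with respect to the maximum entropy $\beta$-model, and this rate is optimal in the worst case. Infinite exchangeable graphs with sufficient degrees are classified as a consequence. Under a condition on the number of available edge switchings, mixtures of $\beta$-models remain accurate for $k=o(n^{2/3})$. For the two star model with negative interaction, $n^{2/3}$ is the exact threshold.
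\end{abstract}

\maketitle

\section{Introduction}

Many network models depend on a graph only through its degrees. Examples are the two star model, exponential random graph models built from several star counts, and the uniform distribution on graphs with prescribed degrees. The easiest to work with is the $\beta$-model, whose edges are independent.

In \cite{M}, Gaussian auxiliary variables suggested by \cite{PN} were used to write the two star model with positive interaction as a mixture of $\beta$-models. That construction needs the Hamiltonian to be quadratic, and needs it to have the right sign. This paper asks how much of the representation survives if nothing is assumed except that the degrees are sufficient. For coin tossing, with the number of heads in place of the degrees, the answer is de Finetti's theorem and its finite form \cite{DF}.

\subsection{Definition of degree sufficient models}

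Let $\X_n$ be the set of simple graphs on $[n]=\{1,\dots,n\}$. A graph $x$ is identified both with its edge set and with its adjacency matrix, and $d(x)$ is its vector of degrees. A law $P$ on $\X_n$ is \emph{degree sufficient} if $P(x)$ is a function of $d(x)$. The two star model is the example
\[
P_{n,\beta}(x)\propto\exp\Big\{\frac{\beta_2}{n-1}\sum_i\binom{d_i(x)}2+\Big(\beta_1+\frac{\beta_2}{n-1}\Big)\sum_{i<j}x_{ij}\Big\},\qquad (\beta_1,\beta_2)\in\R^2 .
\]

Put $\sigma(z)=1/(1+e^{-z})$. In the $\beta$-model with parameter $\phi\in\R^n$ the edges are independent, and $ij$ is present with probability $\sigma(\phi_i+\phi_j)$. Let $\B_n$ be the closure of this family. All members of $\B_n$ will be called $\beta$-models, and all their mixtures are degree sufficient.

For a law $P$ on $\X_n$, let $P^{(k)}$ be the law of the subgraph induced on $k$ vertices sampled without replacement and labelled in the order drawn. If $P$ is exchangeable, this is the restriction of $P$ to $[k]$. The quantity of interest is
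\[
\D_k(P):=\inf\{\TV(P^{(k)},Q):Q\text{ is a mixture of members of }\B_k\}.
\]
It is convex in $P$ and nondecreasing in $k$. By \cite{M}, $\D_k(P_{n,\beta})=0$ for all $k\le n$ if $\beta_2>0$.

\subsection{Previous work}

Three lines of work bear on the question.

\begin{itemize}
\item Lauritzen \cite{L03,L08} studied infinite exchangeable arrays whose row and column sums are sufficient. Starting from the Aldous--Hoover representation, he showed that the extreme points are logistic provided that the edge probabilities avoid $0$ and $1$, and gave examples in which they do not. See also \cite{LRS1}. There is a finite de Finetti theorem for general exchangeable graphs \cite{LRS2}, but its approximating laws need not be degree sufficient.

\item Chatterjee, Diaconis and Sly \cite{CDS} showed that uniform graphs with given degrees converge to a $\beta$-model graphon when the scaled degrees converge to an interior point. Subgraph probabilities for dense, well behaved sequences are computed in \cite{McK11,GIM}. Matrices with tame margins are compared with independent models in \cite{LM}.

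\item The number of graphs with given degrees is known asymptotically for sparse \cite{MW91}, near regular \cite{MW90,LW} and tame \cite{BH} sequences. For tame sequences this gives the relative entropy of the uniform model with respect to the $\beta$-model \cite{GHR}. For $0$--$1$ matrices with arbitrary margins, maximum entropy gives the count within a factor $n^{O(n)}$ \cite{Bar}, and stable polynomials give better lower bounds \cite{Gur,BLP}.
\end{itemize}

\begin{remark}
The asymptotic formulas are more precise than Theorem \ref{count} below where they apply. A de Finetti theorem, however, needs estimates which hold for every degree sequence, including irregular ones and those on the boundary of the degree polytope.
\end{remark}

\subsection{The maximum entropy model defined}

Let $d$ be a graphical sequence, $N(d)$ the number of its realizations, and $U_d$ the uniform law on them. The degree sufficient laws are exactly the mixtures of the $U_d$.

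A \emph{fractional realization} of $d$ is a symmetric matrix $y$ with zero diagonal, entries in $[0,1]$ and row sums $d$. Let $p$ be the unique fractional realization maximizing
\[
-\sum_{i<j}\big[y_{ij}\log y_{ij}+(1-y_{ij})\log(1-y_{ij})\big],
\]
and let $H(d)$ be the maximum. Let $Q_d$ be the law with independent edges of probabilities $p_{ij}$, and let
\[
V_i:=\sum_jp_{ij}(1-p_{ij})
\]
be the variance of the $i$th degree under $Q_d$.

Throughout, $C$ and $c$ are positive constants which may change from line to line. They are absolute unless indicated otherwise.

\subsection{Outline}

Section 2 shows that for every graphical sequence
\[
\log N(d)=H(d)-\frac12\sum_{i=1}^n\log(1+V_i)+O(n),
\]
with an absolute implied constant. Section 3 gives examples which identify two thresholds, $k=n^{1/2}$ for comparison with $Q_d$ and $k=n^{2/3}$ for comparison with arbitrary mixtures.

Section 4 proves the positive results. For every $d$, the restrictions of $U_d$ and $Q_d$ to $k\le n/2$ random vertices have expected relative entropy at most $Ck^2/n$. Hence
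\[
\D_k(P)\le Ck/\sqrt n\qquad\text{for every degree sufficient }P.
\]
This leads to a classification of the infinite exchangeable degree sufficient laws, with no regularity assumption. If a typical graph under $P$ has many edge switchings (Definition \ref{sw}), then $\D_k(P)\to0$ in the larger range $k=o(n^{2/3})$.

Section 5 verifies the switching condition in examples. In particular, for the two star model with fixed $\beta_1$ and $\beta_2<0$,
\[
\D_k(P_{n,\beta})\to0\ \text{ if }k/n^{2/3}\to0,\qquad \D_k(P_{n,\beta})\to1\ \text{ if }k/n^{2/3}\to\infty .
\]
Whether the range $o(n^{2/3})$ holds without the switching condition is left open. Two lemmas are proved in the appendix.

\section{Simplifying the model}

\subsection{Connection with a product measure}

The first lemma is standard (compare \cite{Bar,BH}). A proof is included because boundary sequences are allowed.

\begin{lem}\label{maxent}
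The law $Q_d$ belongs to $\B_n$. Every fractional realization $y$ of $d$ satisfies, with $0\log0=0$,
\begin{equation}\label{cross}
-\sum_{i<j}\big[y_{ij}\log p_{ij}+(1-y_{ij})\log(1-p_{ij})\big]=H(d).
\end{equation}
In particular $U_d$ is $Q_d$ conditioned on $\{d(x)=d\}$, and this event has probability $N(d)e^{-H(d)}$.
\end{lem}

\begin{proof}
The entropy function has infinite slope at $0$ and $1$. So $p_{ij}\in\{0,1\}$ only if $y_{ij}=p_{ij}$ for every fractional realization $y$. Thus $p+s(y-p)$ is a fractional realization for small $|s|$. Its entropy is stationary at $s=0$, which gives (\ref{cross}).

For $s\in(0,1)$ the matrix with off-diagonal entries $(1-s)p_{ij}+s/2$ has no such entry equal to $0$ or $1$. The entropy maximizer with the same row sums therefore has none either, and it has the form $\sigma(\phi_i+\phi_j)$ by Lagrange multipliers. As $s\to0$, every limit point of these maximizers is a fractional realization of $d$ with entropy at least $H(d)$, and so equals $p$.
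\end{proof}

The next lemma bounds point probabilities of the degree vector, even after the edges inside a random half of the vertices have been removed.

\begin{lem}\label{anti}
Let $Y_{ij}=Y_{ji}$, $i<j$, be independent Bernoulli variables with variances $v_{ij}$, and let $V_i=\sum_jv_{ij}$. Fix signs $\epsilon_{ij}$, not necessarily symmetric. For $A\subset[n]$ let $m(A)$ be the largest point probability of the vector
\[
\Big(\sum_{j\ne i:\ \{i,j\}\not\subset A}\epsilon_{ij}Y_{ij}\Big)_{i\in[n]}.
\]
If $A$ contains each vertex independently with probability $1/2$, then
\[
\log m(\emptyset)\le\E\log m(A)\le Cn-\frac12\sum_i\log(1+V_i).
\]
\end{lem}

\begin{proof}
The first inequality holds because adding an independent vector cannot increase the largest point probability.

For the second, give the vertices independent uniform marks $\tau_i\in[0,1]$, and expose the variables at each vertex in increasing order of the marks. Given the past, coordinate $i$ is a constant plus a signed sum of independent Bernoulli variables, with variance at least
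\[
Z_i:=\sum_jv_{ij}1\{\tau_j>\tau_i,\ j\notin A\}.
\]
The characteristic function of this sum has modulus at most $\exp(-2Z_i\sin^2(\theta/2))$, so its point probabilities are at most $C(1+Z_i)^{-1/2}$. Therefore $\log m(A)\le Cn-\frac12\sum_i\log(1+Z_i)$.

Given $\tau_i$, the indicators in $Z_i$ are independent with mean $s=(1-\tau_i)/2$. Since $1-e^{-\lambda v}\ge v(1-e^{-\lambda})$ for $v\in[0,1]$,
\[
\E\Big[\frac1{1+Z_i}\,\Big|\,\tau_i\Big]\le\int_0^\infty e^{-\lambda}e^{-sV_i(1-e^{-\lambda})}\,d\lambda\le\frac2{1+sV_i}\le\frac{2}{s(1+V_i)}.
\]
By Jensen's inequality $\E\log(1+Z_i)\ge\log(1+V_i)-\E\log(2/s)$, and the last expectation is a finite constant.
\end{proof}

\subsection{Changing to matrices with given margins}

The lower bound is first proved for matrices, by the method of Gurvits \cite{Gur}, which extracts coefficients of a stable polynomial one variable at a time. The additional ingredient is a penalty factor. It makes the loss at each step depend on a variance instead of a degree.

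A real polynomial is \emph{stable} if it does not vanish when all variables lie in the open upper half plane. The following facts are used.

\begin{itemize}
\item Differentiating a stable polynomial, identifying two variables, or giving a variable a real value yields a stable polynomial or zero \cite{Wag}.
\item A probability generating function with only real zeros is that of a sum of independent Bernoulli variables. If the mean of such a sum is an integer, then it is a mode \cite{Dar}.
\end{itemize}

\begin{lem}\label{matrix}
Let $Y$ be an $n\times n$ matrix of independent Bernoulli variables. Call its rows and columns lines. Suppose that the sum along each line $a$ has an integer mean, and let $V_a$ be its variance. Then
\[
\PP(\text{every line sum equals its mean})\ge c^{\,n}\prod_{a=1}^{2n}(1+V_a)^{-1/2}.
\]
\end{lem}

\begin{proof}
Let cell $(i,j)$ give a token to its row if $Y_{ij}=1$, and to its column otherwise. Let $T_a$ be the number of tokens received by line $a$. Then $\alpha_a=\E T_a$ is an integer, and the event in question is $\{T_a=\alpha_a\text{ for all }a\}$.

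Call a cell of line $a$ light for $a$ if it gives its token to $a$ with probability at most $1/2$, and heavy otherwise. Write $T_a=L_a+L_a'$ for the contributions of the light and heavy cells, and let $b_a$ be the number of heavy cells. Put
\[
M_a=L_a+(b_a-L_a'),\qquad\theta_a=1/(1+V_a),
\]
so that $M_a\ge0$ and $\E M_a\le2V_a$. For $0\le\ell\le2n$ and positive $z_{\ell+1},\dots,z_{2n}$ define
\[
\Phi_\ell=\E\Big[\prod_{a\le\ell}1\{T_a=\alpha_a\}\prod_{a>\ell}z_a^{T_a-\alpha_a}e^{-\theta_aM_a}\Big].
\]
Jensen's inequality gives $\Phi_0\ge e^{-4n}$ everywhere, and $\Phi_{2n}$ is the required probability. So it suffices to prove
\begin{equation}\label{step}
\Phi_\ell\ge c\sqrt{\theta_\ell}\ \inf_{z_\ell>0}\Phi_{\ell-1}.
\end{equation}

Fix $z_a$ for $a>\ell$, drop the subscript $\ell$ from $L,L',M,T,\alpha,b,\theta$, and set
\[
g(u,w)=\E\Big[u^{L}w^{L'}\prod_{a<\ell}1\{T_a=\alpha_a\}\prod_{a>\ell}z_a^{T_a-\alpha_a}e^{-\theta_aM_a}\Big].
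\]
The joint generating function of all the $L_a$ and $L_a'$ is a product of linear forms with nonnegative coefficients, one for each cell, and is therefore stable. Up to a positive factor, $g$ is obtained from it by the operations listed above. So $g$ is stable or zero.

Let $h(z)=g(z,z)$. Then $\Phi_\ell$ is the coefficient of $z^\alpha$ in $h$, and $\Phi_{\ell-1}\le z_\ell^{-\alpha}h(z_\ell)$. Unless $h$ has terms both of degree less than $\alpha$ and of degree greater than $\alpha$, inequality (\ref{step}) follows by letting $z_\ell$ tend to $0$ or $\infty$.

In the remaining case choose $z>0$ such that $T$ has mean $\alpha$ under the law $\PP'$ of $(L,L')$ with generating function $g(zu,zw)/h(z)$. Under $\PP'$ each of $T$, $L$ and $b-L'$ is a sum of independent Bernoulli variables. With $\mu=\max\{\E'L,\E'(b-L')\}$ this gives
\[
\mathrm{Var}'(T)\le4\mu,\qquad \E'e^{-\theta M}\le e^{-(1-e^{-\theta})\mu}\le e^{-\theta\mu/2}.
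\]
Since $\alpha$ is a mode of $T$, Chebyshev's inequality gives
\[
\PP'(T=\alpha)\ge\frac{c}{1+\sqrt\mu}\ge c\sqrt\theta\,e^{-\theta\mu/2}\ge c\sqrt\theta\ \E'e^{-\theta M}.
\]
After multiplication by $z^{-\alpha}h(z)$, the left side is $\Phi_\ell$ and the right side is $c\sqrt\theta\,\Phi_{\ell-1}$ evaluated at $z_\ell=z$. This proves (\ref{step}).
\end{proof}

To return from matrices to graphs, a parity obstruction has to be overcome. This is done by the following lemma, which is proved in the appendix.

\begin{lem}\label{euler}
For a graphical sequence $d$, the number of $0$--$1$ matrices with zero diagonal, row sums $d$ and column sums $d$ is at most $C^nN(d)^2$.
\end{lem}

The results of this section combine into the following theorem.

\begin{thm}\label{count}
For every $n$ and every graphical sequence $d$ of length $n$,
\[
c^{\,n}\prod_i(1+V_i)^{-1/2}\le N(d)e^{-H(d)}\le C^n\prod_i(1+V_i)^{-1/2}.
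\]
Equivalently, $\KL(U_d\|Q_d)=\frac12\sum_i\log(1+V_i)+O(n)$, uniformly in $d$.
\end{thm}

\begin{proof}
The upper bound follows from Lemmas \ref{maxent} and \ref{anti}.

For the lower bound, let $Y$ have independent entries with $\E Y_{ij}=p_{ij}$ for all ordered pairs. If $y$ is one of the matrices counted in Lemma \ref{euler}, then (\ref{cross}) applied to $(y+y^T)/2$ gives $\PP(Y=y)=e^{-2H(d)}$. Lemmas \ref{matrix} and \ref{euler} now give
\[
c^{\,n}\prod_i(1+V_i)^{-1}\le C^nN(d)^2e^{-2H(d)}.\qedhere
\]
\end{proof}

\section{Identification of the thresholds}

This section shows how far the approximations of Section 4 can possibly hold. The restriction of a law $P$ to the edges inside a set $S$ is written $P|_S$.

\begin{prop}\label{half}
For every $n$ divisible by $6$ there is a graphical sequence $d$ with the following properties. If $S$ is a uniform subset of size $k\ge2$, then
\[
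\E\,\KL(U_d|_S\,\|\,Q_d|_S)\ge ck^2/n .
\]
If $k/\sqrt n\to\infty$, then $\E\,\TV(U_d|_S,Q_d|_S)\to1$.
\end{prop}

\begin{proof}
For $b=1,\dots,n/6$ take three vertices of weight $w=b$ and three of weight $w=-b$. Join $i$ and $j$ if $w_i+w_j>0$, and do not join them if $w_i+w_j<0$. The pairs with $w_i+w_j=0$ form $3\times3$ blocks. Fill each block with a $0$--$1$ matrix whose row and column sums are $(2,1,1)$. (This is a composition in the sense of \cite{Ty}.) Let $d$ be the resulting degree sequence.

The sum $\sum_{i<j}(w_i+w_j)y_{ij}$ depends only on the row sums of $y$, and this graph maximizes it over all $y$ with entries in $[0,1]$. So every fractional realization of $d$ agrees with the graph outside the blocks, and both $U_d$ and $Q_d$ are products over the blocks.

There are five ways to fill a block, and four of them have a $1$ in the top left cell. Under $Q_d$ let this cell have probability $a$. By symmetry the other cells of the first row and column have probability $1-a/2$, and the remaining cells have probability $a/4$. If $a$ were $4/5$, the odds in the top left $2\times2$ corner would be $4,\frac32,\frac32,\frac14$. This is impossible in a $\beta$-model, since $4\cdot\frac14\ne\frac32\cdot\frac32$. So $a\ne4/5$.

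Let $J$ be the number of top left cells with both endpoints in $S$. Given $S$, these cells are independent Bernoulli$(4/5)$ variables under $U_d$, and independent Bernoulli$(a)$ variables under $Q_d$. Both claims follow, because $\E J=k(k-1)/(6(n-1))$ and $\mathrm{Var}\,J\le\E J$.
\end{proof}

\begin{prop}\label{twothirds}
Suppose that $k/n^{2/3}\to\infty$. Then $\D_k(P)\to1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $n$ is even and $P$ is the uniform law on perfect matchings;
\item[(b)] $P=P_{n,\beta}$, with $\beta_1$ and $\beta_2<0$ fixed.
\end{enumerate}
\end{prop}

\begin{proof}
In each case an event is found which is likely under $P^{(k)}$, and unlikely under the $\beta$-model uniformly in $\phi\in\R^k$. It is then unlikely under every mixture of members of $\B_k$.

(a) By Chebyshev's inequality, the sample is with high probability a matching with at least $r_0=k^2/(4n)$ edges.

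Under a $\beta$-model $Q$, a graph has weight $\prod_iz_i^{d_i}$ with $z_i=e^{\phi_i}$. Fix $r$ with $2\le r\le k/2$. There are $\binom k{2r}$ degree vectors with $2r$ entries equal to $1$ and the rest $0$, and each has $(2r-1)!!$ realizations. There are $k\binom{k-1}{2r-2}$ vectors with one entry $2$, with $2r-2$ entries $1$ and the rest $0$, and each has $(r-1)(2r-3)!!$ realizations. By Muirhead's inequality the average weight of the second kind is at least that of the first. Hence
\[
Q(x\text{ is a matching with }r\text{ edges})\le\frac{k}{2r(r-1)}\,Q(x\text{ has }r\text{ edges}).
\]
The sum over $r\ge r_0$ is $O(n^2/k^3)=o(1)$.

(b) Constants in this part may depend on $\beta$. By monotonicity assume that $k=4r\le n^{3/4}$. Let the first $2r$ sampled vertices form the set $S_1$, arranged in pairs $(i_a,j_a)$, and let the others form $S_2$. For $l\notin S_1$ put $\epsilon_{al}=x_{i_al}-x_{j_al}$, and define
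\[
Z_a=\sum_{l\in S_2}\epsilon_{al},\qquad N_a=\sum_{l\in S_2}|\epsilon_{al}|,\qquad T=\sum_{a:\,N_a>0}\Big(\frac{Z_a^2}{N_a}-1\Big).
\]

Under a $\beta$-model, given all the $|\epsilon_{al}|$, the nonzero $\epsilon_{al}$ are independent signs whose bias depends only on $a$. Relative to fair signs, $|Z_a|$ has likelihood ratio proportional to $\cosh(\theta z)$ for some $\theta$, so it is stochastically larger. For fair signs each term of $T$ has mean $0$ and variance at most $2$. Thus
\begin{equation}\label{test}
Q(T\le-y)\le2r/y^2\qquad(y>0).
\end{equation}

Now consider $P_{n,\beta}$. Define $Z_a^*$ and $N_a^*$ by summing over all $l\notin S_1$, and let $w_a=d_{i_a}-d_{j_a}-Z_a^*$. Let $\mathcal H$ be generated by the sampled vertices, by the sums $x_{i_al}+x_{j_al}$ for $l\notin S_1$, and by all edges which do not join $S_1$ to its complement. Given $\mathcal H$, the sign vectors of the different pairs are independent. That of pair $a$ consists of $N_a^*$ fair signs, reweighted by
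\begin{equation}\label{weight}
\exp\Big\{\frac{\beta_2(Z_a^*+w_a)^2}{4(n-1)}\Big\}.
\end{equation}

The same description applies to a single pair of vertices, with $w=0$. The weight then decreases in the absolute difference of their degrees, so with high probability all degrees differ by at most $\sqrt n\log n$. Also, the conditional probability of any edge given the rest is bounded away from $0$ and $1$, so with high probability any two neighbourhoods differ in at least $cn$ vertices. By Hoeffding's inequality for sampling without replacement, the $\mathcal H$-measurable event
\[
N_a^*\ge cn,\qquad N_a\ge ck,\qquad|w_a|\le n^{2/5}\qquad\text{for all }a
\]
has probability tending to $1$.

On this event $\kappa_a=|\beta_2|N_a^*/(4(n-1))$ lies in $[c,C]$. The central limit theorem and uniform integrability give, uniformly in $a$,
\[
\E[(Z_a^*)^2\mid\mathcal H]/N_a^*=(1+2\kappa_a)^{-1}+o(1)\le1-c .
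\]
The signs of a pair are exchangeable, and therefore
\[
\E\Big[\frac{Z_a^2}{N_a}-1\,\Big|\,\mathcal H\Big]=(N_a-1)\frac{\E[(Z_a^*)^2\mid\mathcal H]-N_a^*}{N_a^*(N_a^*-1)}\le-\frac{ck}n .
\]
The weight (\ref{weight}) is at most $1$ and has mean at least $c$ under fair signs, so each term of $T$ has conditional variance at most $C$. By Chebyshev's inequality, $T\le-ck^2/n$ with high probability. By (\ref{test}) this event has probability $O(n^2/k^3)$ under every $\beta$-model.
\end{proof}

\section{Statement and proofs of main results}

One more definition is needed for the statements.

\begin{defn}\label{sw}
For distinct vertices $i,j$ of a graph $x$, let $s_{ij}(x)$ be the number of ordered pairs $(l,m)$ of other vertices with $lm\in x$ and $im,lj\notin x$. A graph $x\in\X_n$ with maximum degree $\Delta$ is \emph{$\delta$-switchable} if $s_{ij}(x)\ge\delta(n+\Delta^2)$ for all $i\ne j$.
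\end{defn}

\begin{thm}\label{main1}
Let $d$ be any graphical sequence, let $2\le k\le n/2$, and let $S$ be a uniform subset of $[n]$ of size $k$. Then
\[
\E\,\KL(U_d|_S\,\|\,Q_d|_S)\le Ck^2/n .
\]
Consequently $\D_k(P)\le Ck/\sqrt n$ for every degree sufficient law $P$ on $\X_n$.
\end{thm}

\begin{thm}\label{main2}
For a probability measure $\nu$ on $\R^2$, let $P_\nu$ be the law of the following graph on $\mathbb N$. Draw $(a_i,b_i)$ independently from $\nu$, and then join $i$ and $j$ independently with probability
\[
\begin{cases}1&\text{if }a_i+a_j>0,\\ \sigma(b_i+b_j)&\text{if }a_i+a_j=0,\\ 0&\text{if }a_i+a_j<0.\end{cases}
\]
An exchangeable law on graphs on $\mathbb N$ has a degree sufficient restriction to $[n]$ for every $n$ if and only if it is a mixture of the laws $P_\nu$.
\end{thm}

\begin{thm}\label{main3}
For each $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for every degree sufficient law $P$ on $\X_n$ and every $k$ with $\sqrt n\log^2n\le k\le n$,
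\[
\D_k(P)\le C_\delta\frac{k^{3/2}}n+2P(x\text{ is not $\delta$-switchable}).
\]
In particular, if the last probability tends to $0$ for a fixed $\delta$, then $\D_k(P)\to0$ whenever $k=o(n^{2/3})$.
\end{thm}

By Proposition \ref{half}, the entropy bound of Theorem \ref{main1} is optimal up to the constant. The first two theorems follow quickly from Section 2, and the third needs a series of further lemmas.

Fix $d$, and let $K_m=\E\,\KL(U_d|_S\|Q_d|_S)$ for a uniform subset $S$ of size $m$. This is nondecreasing in $m$.

\begin{lem}\label{halfsample}
$K_{\lceil n/2\rceil}\le Cn$.
\end{lem}

\begin{proof}
Use the notation of Lemma \ref{anti} for the edges of $Q_d$, with all signs positive. By Lemma \ref{maxent} and Bayes' formula, the density of $U_d|_A$ with respect to $Q_d|_A$ is at most $m(A)/(N(d)e^{-H(d)})$. Take logarithms and average over $A$. The terms $\log(1+V_i)$ in Lemma \ref{anti} and Theorem \ref{count} cancel, which leaves $\E K_{|A|}\le Cn$. Finally $|A|\ge\lceil n/2\rceil$ with probability at least $1/2$.
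\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
The argument uses superadditivity of relative entropy, as in Csisz\'ar's conditional limit theorem \cite{Cs}. Fix a set $A$ of size $M=\lceil n/2\rceil$. A uniform $k$-subset $S$ of $A$ contains each pair in $A$ with probability $\eta=\binom k2/\binom M2$. By Shearer's inequality \cite{CGFS}, the average entropy of $U_d|_S$ is at least $\eta$ times the entropy of $U_d|_A$. The cross entropy with the product measure $Q_d$ is a sum over pairs, so its average is multiplied by exactly $\eta$. Hence $K_k\le\eta K_M\le Ck^2/n$.

Restrictions of $Q_d$ are $\beta$-models by Lemma \ref{maxent}, so Pinsker's inequality gives $\D_k(U_d)\le Ck/\sqrt n$. Convexity extends this to every degree sufficient law.
\end{proof}

Let $\mathcal L$ be the set of laws of infinite $\beta$-models whose parameters $\phi_i$ are real, independent and identically distributed. The proof of the next lemma is in the appendix.

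\begin{lem}\label{closure}
The weak closure of $\mathcal L$ is the set of all laws $P_\nu$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{main2}]
Degree sufficiency is preserved by limits and mixtures, so Lemma \ref{closure} gives one direction.

Conversely, let $P$ be exchangeable with degree sufficient restrictions. Write its restriction to $[n]$ as a mixture of the $U_d$. By Theorem \ref{main1} its restriction to $[k]$ is within $Ck/\sqrt n$ of the same mixture of the $Q_d^{(k)}$. Replace each $Q_d$ by a $\beta$-model with finite parameters at distance at most $1/n$, and sample the parameters with replacement. This costs a further $1/n+k^2/n$, and produces a mixture of members of $\mathcal L$ which does not depend on $k$.

Letting $n\to\infty$ shows that $P$ is a weak limit of such mixtures. The closure of $\mathcal L$ is compact, so the mixing measures converge along a subsequence. Thus $P$ is a mixture over this closure.
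\end{proof}

The proof of Theorem \ref{main3} has two steps. Revealing suitable edges outside the sample makes the edges inside it nearly independent. A degree sufficient law with nearly independent edges is then shown to be close to a $\beta$-model.

To measure independence, let $P$ be a law on $\X_k$. Put $\psi=\sqrt P$ and $q_e=P(e\in x)$, let $\Pi$ be the product law with marginals $q_e$, and define
\[
\mathcal E(P):=\sum_e\sum_{x\not\ni e}\Big(\sqrt{1-q_e}\,\psi(x+e)-\sqrt{q_e}\,\psi(x)\Big)^2 .
\]
This equals $\sum_e\|\psi-\pi_e\psi\|^2$, where $\pi_e$ projects coordinate $e$ onto the unit vector $(\sqrt{1-q_e},\sqrt{q_e})$. These projections commute, and their product is the projection onto $\sqrt\Pi$. Therefore
\begin{equation}\label{poinc}
\TV(P,\Pi)^2\le1-\langle\psi,\sqrt\Pi\rangle^2\le\mathcal E(P).
\end{equation}

The next lemma is a form of the pinning argument of \cite{Mon,RT}, which was applied to de Finetti theorems in \cite{BrH}. The gain here is that, by Lemma \ref{halfsample}, a quarter of the vertices reveal only $O(1/n)$ units of information about a typical edge.

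\begin{lem}\label{pin}
Let $2\le k\le n/16$. Let $x\sim U_d$, and let $v_1,\dots,v_n$ be an independent uniform ordering of the vertices. Put $S=\{v_1,\dots,v_k\}$. There is an integer $m$ with the following property. Let $\G$ be generated by the ordering and by the $x_e$ for pairs $e$ contained in $\{v_1,\dots,v_{k+m}\}$ but not in $S$. Then the conditional law $P^{\G}$ of the graph on $S$ is degree sufficient, and
\[
\E\,\mathcal E(P^{\G})\le Ck^3/n^2 .
\]
\end{lem}

\begin{proof}
The number of ways to complete a graph on $S$ to a realization of $d$, consistently with $\G$, depends only on its degrees. So $P^{\G}$ is degree sufficient for every $m$.

Write $\mathrm{kl}(r\|q)$ for the relative entropy between Bernoulli laws. For $j\ge2$ let $r_j$ be the conditional probability of the edge $v_1v_2$, given the ordering and all other pairs in $\{v_1,\dots,v_j\}$. Put $a_j=\E\,\mathrm{kl}(r_j\|p_{v_1v_2})$. By convexity $a_j$ is nondecreasing.

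Expand $K_M$, with $M=\lceil n/2\rceil$, by the chain rule, listing the pairs $v_jv_l$, $j<l$, first by $l$ and then by $j$. The pairs which precede $v_jv_l$ include all other pairs in $\{v_1,\dots,v_j,v_l\}$. Hence
\[
\sum_{1\le j<l\le M}a_{j+1}\le K_M\le Cn,
\]
and so $a_{\lfloor n/4\rfloor}\le C/n$. By the pigeonhole principle there is a multiple $m\ge0$ of $k$ with $m+k\le n/4$ and
\[
a_{m+k}-a_{m+2}\le Ck/n^2 .
\]

For a pair $e$ in $S$, let $q_e$ be its conditional probability given $\G$. Let $r_e$ be its conditional probability given $\G$ and the other pairs in $S$. Since $\G$ determines all other pairs in $e\cup\{v_{k+1},\dots,v_{k+m}\}$,
\[
\E\,\mathrm{kl}(r_e\|q_e)=\E\,\mathrm{kl}(r_e\|p_e)-\E\,\mathrm{kl}(q_e\|p_e)\le a_{m+k}-a_{m+2}.
\]
With $\chi=\sqrt{rq}+\sqrt{(1-r)(1-q)}$, Jensen's inequality gives
\[
\Big(\sqrt{r(1-q)}-\sqrt{q(1-r)}\Big)^2=1-\chi^2\le-2\log\chi\le\mathrm{kl}(r\|q).
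\]
Thus $\E\,\mathcal E(P^{\G})\le\sum_e\E\,\mathrm{kl}(r_e\|q_e)\le\binom k2Ck/n^2$.
\end{proof}

In an exactly degree sufficient product law with finite odds, the $2\times2$ minors of the odds matrix on four distinct vertices vanish. This is the functional equation used in \cite{L03,L08}. The next lemma is a stable version of that observation, with constants free of $k$.

\begin{lem}\label{stab}
For $\gamma\in(0,1)$ there are constants $c_\gamma,C_\gamma>0$ with the following property. Let $P$ be a degree sufficient law on $\X_k$, and put $\lambda=\sum_eq_e$. Suppose that
\[
\lambda\ge1,\qquad\max_eq_e\le1-\gamma,\qquad\max_i\sum_jq_{ij}\le c_\gamma\lambda .
\]
Then $\TV(P,Q)^2\le C_\gamma\,\mathcal E(P)$ for some $Q\in\B_k$.
\end{lem}

\begin{proof}
Write $\mathcal E=\mathcal E(P)$, and assume $\sqrt{\mathcal E}\le\gamma^4/4$, since otherwise there is nothing to prove. Let $A$ be the symmetric matrix with zero diagonal and entries $A_e=\sqrt{q_e/(1-q_e)}$. For $x\not\ni e$ put $\xi_e(x)=\psi(x+e)-A_e\psi(x)$, so that $\sum_{e,x}\xi_e(x)^2\le\mathcal E/\gamma$.

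\emph{Step 1: the minors of $A$ are small.} Take distinct $i,j,l,m$, and put $e=ij$, $f=lm$, $g=im$, $h=lj$. Let $\Omega$ be the set of graphs which contain none of these four pairs and have at most $2\lambda$ edges. Markov's inequality gives $\Pi(\Omega)\ge\gamma^4/2$, so $P(\Omega)\ge\gamma^4/4$ by (\ref{poinc}).

For $x\in\Omega$, sufficiency of the degrees gives $\psi(x+e+f)=\psi(x+g+h)$. Also
\[
\psi(x+e+f)=A_eA_f\psi(x)+A_e\xi_f(x)+\xi_e(x+f),
\]
and similarly for $g,h$. Therefore
\[
(A_eA_f-A_gA_h)^2P(\Omega)\le4\sum_{x\in\Omega}\big[A_e^2\xi_f(x)^2+\xi_e(x+f)^2+A_g^2\xi_h(x)^2+\xi_g(x+h)^2\big].
\]
Sum this over $i,j,l,m$. One has $\sum_eA_e^2\le\lambda/\gamma$, and a given graph can be written as $x+f$, where $x$ has at most $2\lambda$ edges, in at most $2\lambda+1$ ways. Hence
\begin{equation}\label{minors}
\sum_{i,j,l,m\text{ distinct}}(A_{ij}A_{lm}-A_{im}A_{lj})^2\le C_\gamma\lambda\mathcal E .
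\end{equation}

\emph{Step 2: $A$ is close to rank one off the diagonal.} Let $\|\cdot\|$ be the Frobenius norm, and let $\rho=\max_i\sum_jA_{ij}^2\le c_\gamma\lambda/\gamma$. Minimize $\|A+D-uu^T\|$ over $u\in\R^k$ and over diagonal matrices $D$ with entries in $[0,\sqrt\rho]$. Put $B=A+D$ and $R=B-uu^T$.

Since $B$ is nonnegative, one may take $u\ge0$. Then $u$ is an eigenvector of $B$, and its eigenvalue $|u|^2$ is the spectral radius. Thus
\[
\|B\|^2=\|R\|^2+|u|^4\ge2\lambda,\qquad D_{ii}=\min(u_i^2,\sqrt\rho).
\]
The rows of $B$ have squared norm at most $2\rho$. So do the rows of $uu^T$, being their projections onto $u$. It follows that $\sum_iu_i^4\le2\rho$, so the diagonals of $B$, $uu^T$ and $R$ have squared norm at most $2\rho$.

If the diagonal of $R$ is not zero, then $u_i^2>\sqrt\rho$ for some $i$, and so $|u|^4<4\rho$. For small $c_\gamma$ this forces $\|B\|^2\le2\|R\|^2$. In every case, therefore,
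\begin{equation}\label{diag}
\|\mathrm{diag}\,R\|^2\|B\|^2\le4\rho\|R\|^2 .
\end{equation}

Let $t_{ijlm}=B_{ij}B_{lm}-B_{im}B_{lj}$. Summing over all quadruples,
\[
\sum t_{ijlm}^2=2\|B\|^4-2\,\mathrm{tr}B^4\ge2\|B\|^2\big(\|B\|^2-|u|^4\big)\ge4\lambda\|R\|^2 .
\]
On the other hand
\[
t_{ijlm}=R_{ij}B_{lm}+u_iu_jR_{lm}-R_{im}B_{lj}-u_iu_mR_{lj}.
\]
Each product consists of an entry of $R$ and an entry of $B$ or $uu^T$. If two of the four indices coincide, then the two entries share an index or one of them is diagonal. By the bounds on rows and diagonals, together with (\ref{diag}), such quadruples contribute at most $C\rho\|R\|^2$ to the sum. For small $c_\gamma$ this is at most $2\lambda\|R\|^2$. Now (\ref{minors}) gives $\|R\|^2\le C_\gamma\mathcal E$.

\emph{Step 3: conclusion.} Let $Q\in\B_k$ have odds $u_i^2u_j^2$. The Hellinger affinity of $\Pi$ and $Q$ on the pair $ij$ is $\cos(\arctan A_{ij}-\arctan u_iu_j)$, and its square is at least $1-R_{ij}^2$. Affinities multiply, so $\TV(\Pi,Q)^2\le\|R\|^2$. Together with (\ref{poinc}) this proves the lemma.
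\end{proof}

It remains to check the hypotheses of Lemma \ref{stab}, by a switching argument of the kind used in \cite{MW91}.

\begin{proof}[Proof of Theorem \ref{main3}]
By convexity it suffices to treat $P=U_d$. By enlarging $C_\delta$ one may assume that $k\le n^{2/3}$ and that $n$ is large in terms of $\delta$. Let $\Delta=\max_id_i$, $t=k/n$ and $\mu=t^2(n+\Delta^2)$. Then $\sqrt\mu\ge\max(t\Delta,\log^2n)$.

Let $y$ be the graph induced on the set $S$ of Lemma \ref{pin}, and consider the events
\[
F_1=\Big\{\min_{i\ne j}s_{ij}(y)<\delta\mu/4\Big\},\qquad F_2=\Big\{\max_id_i(y)>2\sqrt\mu\Big\}.
\]
Fix a realization $x$, and suppose first that $S$ contains each vertex independently with probability $t$. Chernoff's bound gives $\PP(F_2)\le ne^{-\sqrt\mu/3}$.

If $x$ is $\delta$-switchable, the pairs counted by $s_{ij}(x)$ form at least $\delta(n+\Delta^2)/2$ edges. The number $X$ of these edges inside $S$ has mean $\mu'\ge\delta\mu/2$. Janson's inequality \cite[Theorem 2.14]{JLR} states that
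\[
\PP(X\le\mu'/2)\le\exp\big(-\mu'^2/(8\bar\Delta)\big),
\]
where $\bar\Delta$ is the sum, over ordered pairs of these edges which meet or coincide, of the probability that both lie in $S$. Here $\bar\Delta\le\mu'(1+2t\Delta)\le3\mu'\sqrt\mu$, and so $\PP(F_1)\le n^2e^{-\delta\sqrt\mu/48}$.

Conditioning on $|S|=k$ multiplies probabilities by at most $n+1$. With $\eta=U_d(x\text{ is not $\delta$-switchable})$, it follows that in the setting of Lemma \ref{pin}
\[
\PP(F_1)\le\eta+n^{-5},\qquad\PP(F_2)\le n^{-5}.
\]
By Markov's inequality, outside an event of probability $2\eta+3n^{-2}$,
\begin{equation}\label{good}
P^{\G}(F_1)\le1/2,\qquad P^{\G}(F_2)\le n^{-3}.
\end{equation}

Assume (\ref{good}). The marginals of $P^{\G}$ then satisfy $\lambda\ge\delta\mu/16$ and $\sum_jq_{ij}\le3\sqrt\mu$. Replacing the edges $ij,lm$ by $im,lj$ preserves the degrees, and hence preserves $P^{\G}$. Summing over $(l,m)$ gives
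\[
\Big(q_{ij}-\frac12\Big)\frac{\delta\mu}4\le\E\big[y_{ij}s_{ij}(y)\mid\G\big]\le\E\big[(1-y_{ij})d_i(y)d_j(y)\mid\G\big]\le4\mu(1-q_{ij})+\frac1n .
\]
Hence $q_{ij}\le1-\delta/100$ for all $i\ne j$. Since $\mu\ge\log^4n$, Lemma \ref{stab} applies with $\gamma=\delta/100$. So $P^{\G}$ is within $C_\delta\sqrt{\mathcal E(P^{\G})}$ of a $\beta$-model. Averaging over $\G$ and using Lemma \ref{pin},
\[
\D_k(U_d)\le C_\delta\sqrt{k^3/n^2}+2\eta+3n^{-2}.
\]
This proves the bound. The last assertion follows from it and from the monotonicity of $\D_k$ in $k$.
\end{proof}

\section{Examples}

In each of the following families the graph is $\delta$-switchable with probability tending to $1$, for some fixed $\delta$. Hence $\D_k\to0$ for $k=o(n^{2/3})$.

\subsection{Degree sequences without large hubs}

Suppose that $M=\sum_id_i\ge n$ and $\Delta^2\le M/3$. Of the $M$ ordered edges $(l,m)$, at most $\Delta(\Delta+2)$ have $m$ adjacent to $i$ or in $\{i,j\}$. The same holds for $l$ and $j$. So $s_{ij}\ge M-2\Delta(\Delta+2)\ge M/4$ for large $n$, and every realization is $\frac16$-switchable.

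\subsection{Tame degree sequences}

Suppose that $\varepsilon\le p_{ij}\le1-\varepsilon$ for all $i\ne j$, with $\varepsilon>0$ fixed. Every vertex then has at least $\varepsilon(n-1)$ non-neighbours. By Chernoff's bound and a union bound, under $Q_d$ any two sets of size at least $\varepsilon n/2$ are joined by at least $c_\varepsilon n^2$ edges, except with probability $e^{-c_\varepsilon n^2}$. Theorem \ref{count} gives $U_d\le e^{Cn\log n}Q_d$, so the same holds under $U_d$.

These two examples cover random regular graphs of every degree from $1$ to $(n-1)/2$. Complementation preserves $\beta$-models, so $\D_k\to0$ for $k=o(n^{2/3})$ for random regular graphs of every degree.

\subsection{Exponential random graph models}

Suppose that $P$ is degree sufficient and that the conditional probability of each edge given the rest lies in $[\varepsilon,1-\varepsilon]$. With high probability every vertex has at least $\varepsilon n/2$ non-neighbours. Given the edges at $i$ and $j$, the remaining edges dominate independent Bernoulli$(\varepsilon)$ variables. Hence with high probability $s_{ij}\ge c_\varepsilon n^2$ for all $i\ne j$.

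This includes the two star model, whose conditional log odds are at most $|\beta_1|+2|\beta_2|$ in absolute value. Proposition \ref{twothirds} now gives the following.

\begin{cor}
Let $P$ be the two star model with fixed $\beta_1$ and $\beta_2<0$, or the uniform perfect matching. Then $\D_k(P)\to0$ if $k/n^{2/3}\to0$, and $\D_k(P)\to1$ if $k/n^{2/3}\to\infty$.
\end{cor}

\section{Conclusion}

The mixture representation of the two star model has been shown to be an exact instance of a general approximate one. Every model with sufficient degrees is close to a mixture of $\beta$-models on $o(\sqrt n)$ random vertices. On infinitely many exchangeable vertices the representation is exact, once the limiting laws $P_\nu$ are included. For the two star model, changing the sign of the interaction reduces the range of the representation from all $n$ vertices to the order $n^{2/3}$.

The order $\sqrt n$ is sharp for comparison with the maximum entropy model when the sampled vertices are known. For comparison with arbitrary mixtures, the threshold for the worst degree sufficient law has only been placed between $n^{1/2}$ and $n^{2/3}$. It seems plausible that the switching condition can be dropped from Theorem \ref{main3}, but this is not proved here.

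\section{Appendix}

\begin{proof}[Proof of Lemma \ref{euler}]
Let $\mathcal M$ be the set of symmetric matrices with zero diagonal, entries in $\{0,1,2\}$ and row sums $2d$. For $z\in\mathcal M$ let $\Gamma(z)$ be the graph of the entries equal to $1$. All its degrees are even. Its number of edges is also even, because $\sum_id_i$ is even.

For a graph $\Gamma$ with degrees $2r_i$, let $\mathrm{or}(\Gamma)$ be the number of orientations with out-degrees $r_i$. Let $\mathrm{col}(\Gamma)$ be the number of red--blue edge colourings with red degrees $r_i$. Put
\[
w(\Gamma)=\prod_i2^{r_i}(1+r_i)^{-1/2}.
\]
The map $y\mapsto y+y^T$ shows that the number of matrices in the lemma is $\sum_{z}\mathrm{or}(\Gamma(z))$. The map $(x,x')\mapsto x+x'$ shows that $N(d)^2=\sum_z\mathrm{col}(\Gamma(z))$. Lemma \ref{anti}, applied to a uniformly random orientation, gives $\mathrm{or}(\Gamma)\le C^nw(\Gamma)$.

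Let $\mathcal M_0$ consist of those $z$ for which every component of $\Gamma(z)$ has an even number of edges. It suffices to prove the two inequalities
\begin{equation}\label{two}
\sum_{z\in\mathcal M}w(\Gamma(z))\le C^n\sum_{z\in\mathcal M_0}w(\Gamma(z)),\qquad
w(\Gamma(z))\le C^n\,\mathrm{col}(\Gamma(z))\quad(z\in\mathcal M_0).
\end{equation}

\emph{The first inequality.} Given $z\in\mathcal M$, the components with an odd number of edges are even in number. Pair them up. Each has an Euler tour, which is a closed walk of odd length. By repeating these tours, the two components of a pair have closed walks $(a_s)$ and $(a'_s)$ of the same odd length.

The entries $z_{a_sa'_s}$ lie in $\{0,2\}$ and cannot alternate around a cycle of odd length. So there are edges $ab$ and $a'b'$, one in each component, with $z_{aa'}=z_{bb'}$. Give $z_{ab}$ and $z_{a'b'}$ this common value, and set $z_{aa'}=z_{bb'}=1$.

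This preserves the row sums of $z$ and the degrees of $\Gamma(z)$, and hence preserves $w$. A graph with even degrees has no bridge, so the two components merge into one, with an even number of edges. Doing this for every pair maps $\mathcal M$ into $\mathcal M_0$. To undo the map it is enough to specify, for each component, either that it was not changed or the four vertices $a,b,a',b'$. If the component sizes are $s_1,s_2,\dots$, there are at most $\prod_j(1+s_j^4)\le C^n$ preimages.

\emph{The second inequality.} Both $w$ and $\mathrm{col}$ multiply over components. So let $\Gamma$ be connected, with $v\ge3$ vertices and an even number of edges. It must be shown that $\mathrm{col}(\Gamma)\ge c^vw(\Gamma)$.

A \emph{transition system} pairs up the edges at each vertex, and thereby splits $\Gamma$ into closed trails. Orient each trail. Every orientation with out-degrees $r_i$ arises from at most $\prod_ir_i!$ systems, which gives Schrijver's bound \cite{Sch}
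\[
\mathrm{or}(\Gamma)\ge\prod_i\frac{(2r_i-1)!!}{r_i!}\ge c^vw(\Gamma).
\]

By the BEST theorem and the matrix tree theorem \cite[Section 5.6]{St}, such an orientation $O$ has $\det(L_O)\prod_i(r_i-1)!$ directed Euler circuits, counted up to cyclic shift. Here $L_O$ is its Laplacian with one row and the corresponding column removed. A transition system forming a single trail corresponds to two directed circuits. It also has two alternating colourings, because its length is even. Each colouring alternates along at most $\prod_ir_i!$ systems. Therefore
\[
\mathrm{col}(\Gamma)\ge\sum_O\det(L_O)\Big/\prod_ir_i .
\]

The symmetric part of $L_O$ is half the reduced Laplacian of $\Gamma$. Adding a skew-symmetric matrix to a positive definite one cannot decrease the determinant. Hence $\det(L_O)\ge2^{1-v}\tau$, where $\tau$ is the number of spanning trees of $\Gamma$.

Finally $\tau\ge8^{-v}\prod_i(2r_i)$, by the following argument in the style of \cite{Al}. Let every vertex point to one of its neighbours, which can be done in $\prod_i(2r_i)$ ways. Each component of the resulting directed graph has exactly one cycle. Deleting one arrow from each cycle leaves a spanning forest. There are at most $2^v\tau$ spanning forests. A forest with component sizes $s_j$ arises at most $\prod_js_j^2\le4^v$ times, because the deleted arrows determine the directions of all the others.

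Combining these bounds gives $\mathrm{col}(\Gamma)\ge c^v\,\mathrm{or}(\Gamma)\ge c^vw(\Gamma)$, which completes the proof of (\ref{two}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{closure}]
Taking $\phi_i=La_i+b_i$ and letting $L\to\infty$ shows that every $P_\nu$ is in the closure of $\mathcal L$.

Conversely, take a sequence in $\mathcal L$ with parameter laws $\mu_r$. Let $\tilde\mu_r$ be the average of $\mu_r$ and its reflection in $0$. Let $f_r$ be an odd nondecreasing function on $(-1,1)$ which maps the uniform law to $\tilde\mu_r$. Since $\mu_r\le2\tilde\mu_r$, the law $\mu_r$ is the image under $f_r$ of a probability density $\rho_r\le1$. Pass to a subsequence along which $\rho_r$ has a weak-$*$ limit $\rho$, and along which $f_r(s)-f_r(s')$ converges in $[-\infty,\infty]$ for all rational $s,s'$.

Call two rationals equivalent if this limit is finite. By monotonicity the classes are intervals of rationals. The interiors of the convex hulls of the classes with more than one point form a countable family of disjoint open intervals $I$, invariant under reflection. Choose rationals $c_I\in I$ with $c_{-I}=-c_I$. By Helly's theorem, along a further subsequence $f_r-f_r(c_I)$ converges pointwise on each $I$ to a finite function $b$. Put $a(s)=c_I$ on $I$. Outside the intervals put $a(s)=s$ and $b(s)=0$. Then $a$ is odd and nondecreasing.

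Take $s,s'$ which are not endpoints of the intervals and satisfy $s\ne-s'$. There are two cases.

\begin{itemize}
\item If $s$ and $-s'$ lie in the same interval, then $a(s)+a(s')=0$ and $f_r(s)+f_r(s')\to b(s)+b(s')$.
\item Otherwise there are two in equivalent-free position, that is, two inequivalent rationals, between $s$ and $-s'$. Then $f_r(s)+f_r(s')$ tends to $\pm\infty$ with the sign of $s+s'$, and $a(s)+a(s')$ is nonzero with the same sign.
\end{itemize}

Thus $\sigma(f_r(s)+f_r(s'))$ converges almost everywhere to the edge probability of Theorem \ref{main2}. The probability of a given graph on $[k]$ is the integral, against $\rho_r^{\otimes k}$, of a product of these functions and their complements. The product converges in $L^1$, and $\rho_r^{\otimes k}\to\rho^{\otimes k}$ in the weak-$*$ sense. So the subsequence converges to $P_\nu$, where $\nu$ is the image of $\rho$ under $(a,b)$.
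\end{proof}

\end{document}
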